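\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\out}{\widehat{i}}
\newcommand{\kl}{\operatorname{kl}}

\title{\Large\textbf{Statistical two-round search up to the feasibility boundary}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Each of $n$ elements is excellent independently with probability $p=\lambda/n\le 1/2$, and noiseless subset tests must produce an excellent element with probability at least $1-\alpha$. This is possible exactly when the slack $\delta=\alpha-(1-p)^n$ is nonnegative. Nagananda and Kim showed that two rounds need $\Theta(\log n)$ expected tests when $\lambda$ and $\alpha>e^{-\lambda}$ are fixed. We ask what it costs to approach the boundary $\delta=0$. For $\alpha$ bounded away from one, we determine the optimal expected number of tests, up to constant factors and an additive constant, for all $n$, $\lambda$ and feasible $\alpha$ and for every number $r\ge2$ of rounds. For fixed $\lambda$, the two-round logarithmic law holds if and only if $\delta\ge n^{-O(1)}$. The cost then rises to $\Theta(\log^2n/\log\log n)$ on the boundary, whereas three rounds always cost $\Theta(\log n)$. For fixed $p$, the cost on the boundary is $\Theta(\log^*n)$ in two rounds, and each further round descends one level of the inverse Ackermann hierarchy. The main tool is an entropy inequality for the responses of a growing random set to a fixed family of tests.
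\end{abstract}

\section{Introduction}\label{sec:intro}
In the search problem of \citet{Katona2011}, some elements of a finite population are excellent, a test reveals whether a chosen subset contains one of them, and a single excellent element has to be named. In the worst case, two rounds of testing require $2\sqrt n+O(1)$ tests. \citet{GerbnerVizer2016} proved that the corresponding number for a fixed number $r$ of rounds is $rn^{1/r}+O(1)$. \citet{NaganandaKim2026} introduced a statistical version, in which each element is excellent with probability $\lambda/n$, failure is allowed with probability $\alpha$, and the cost is the expected number of tests. They observed that $\alpha$ cannot be smaller than the probability that no element is excellent, and called this constraint the feasibility boundary. For fixed $\lambda$ and fixed $\alpha\in(e^{-\lambda},1)$, they proved that the two-round cost is $\Theta(\log n)$.

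In this paper, we ask how the cost behaves as $\alpha$ approaches the boundary. A procedure on the boundary must find an excellent element whenever there is one. It meets Katona's requirement, but is charged only its average cost. The question thus concerns the passage from the statistical problem to the combinatorial one. The construction of Nagananda and Kim does not answer it, because that construction discards populations with many excellent elements, and its constant diverges at the boundary.

We answer the question by a formula that is uniform in the population size, the prevalence and the error tolerance. It assumes only that the prevalence is at most $1/2$ and that the required success probability is bounded below. Two costs appear near the boundary. The first comes from populations with unusually many excellent elements in the tested region, and a third round removes it. The second comes from long stretches without an excellent element, and no fixed number of rounds removes it.

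\subsection{Problem formulation}\label{subsec:formulation}
Let $E\subseteq[n]=\{1,\dots,n\}$ contain each element independently with probability $p=\lambda/n\in(0,1/2]$. A test $A\subseteq[n]$ is positive if $A\cap E\ne\varnothing$ and negative otherwise. An $r$-round procedure chooses the tests of each round, and their number, as a function of the responses in earlier rounds. It then outputs an element $\out$. A report of failure can be replaced by an arbitrary output, so we assume that there always is an output. The procedure is \emph{admissible} if $\PP(\out\in E)\ge1-\alpha$. We write $M_n^{(r)}(\lambda,\alpha)$ for the least expected number of tests of an admissible $r$-round procedure.

Define the \emph{slack} by $\delta=\alpha-(1-p)^n$. Admissibility is equivalent to
\begin{equation}\label{eq:admissible}
\PP\bigl(E\ne\varnothing,\ \out\notin E\bigr)\le\delta .
\end{equation}
The problem is feasible exactly when $\delta\ge0$. A procedure that satisfies \eqref{eq:admissible} with $\delta=0$ is called \emph{error-free}.

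Apart from the papers above, the closest earlier result is due to \citet{Knill1995}. For fixed $\lambda$, he proved that identifying \emph{all} of $E$ without error, with individual tests in the second round, takes $\Theta(\log^2n/\log\log n)$ expected tests. Error-free recovery of all of $E$ at other prevalences was studied by \citet{BergerLevenshtein2002} and \citet{MezardToninelli2011}. The lower bounds for that task count the elements left unresolved by the first round. They do not apply here, since a procedure may leave almost every element unresolved and still find one excellent element. Knill asked (Problem 6.4 of his paper) whether similar lower bounds hold when errors are allowed or when only some members of $E$ are required. Our theorem gives such bounds for two rounds, even when just one member is required.

Finding a few defective items was also studied by \citet{BshoutyHaddad2023}, for non-adaptive and fully adaptive algorithms, and by \citet{Assadi2020}, who obtained deterministic tradeoffs between rounds and queries. These papers concern worst-case inputs. Our lower bound borrows an idea from \citet{Kapralov2017}, who repeatedly extract one element from a sketch and delete random elements between extractions. In their setting the same message can still be used after a deletion. The responses to subset tests cannot be updated in this way, and Lemma~\ref{lem:entropy} is designed to overcome this obstacle. Other borrowed ideas are credited where they are used.

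Section~\ref{sec:main} states and proves the main theorem. Section~\ref{sec:numerical} evaluates the formula for some parameter values, and Section~\ref{sec:conclusion} lists open problems.

\section{Search near the feasibility boundary}\label{sec:main}
Logarithms are natural unless a base is shown. Put
\begin{equation}\label{eq:parameters}
\ell=\log\frac1p,\qquad s=\log\frac1\delta,\qquad
v=e+\min\Bigl\{\frac1p,\frac s\ell\Bigr\},\qquad w=\log v,\qquad
\kappa=\frac{w}{\log(e+w/\lambda)},
\end{equation}
where $s=\infty$ if $\delta=0$, and put $N=\min\{\lambda,s\}$. Note that $\ell\ge\log2$, $1\le w\le3\ell$ and $\kappa\le w$.

We write $f^{\circ x}$ for the $x$-fold iterate of $f$. For integers $x\ge0$ and real $z\ge 0$, define
\[
F_1(x)=2^x,\qquad F_{r+1}(x)=F_r^{\circ x}(1),\qquad a_r(z)=\min\{x\ge0:F_r(x)\ge z\}.
\]
Then $a_2=\log^*$ is the iterated logarithm, and $a_2,a_3,\dots$ form the inverse Ackermann hierarchy. By induction,
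\begin{equation}\label{eq:F}
F_{r+1}(x)\ge F_r(x)\ge2^x,\qquad F_r(x+1)\ge2F_r(x),\qquad F_r^{\circ a}(y)\le F_{r+1}(a+y).
\end{equation}
The last inequality follows from $y\le F_{r+1}(y)=F_r^{\circ y}(1)$.

We shall use a Poisson representation of $E$. A \emph{configuration of intensity $\vartheta$} places an independent $\mathrm{Poisson}(\vartheta)$ number of points at each element of $[n]$. Its support is a \emph{Poisson set of intensity $\vartheta$}, whose law we denote by $\PP_\vartheta$. Intensities add under independent unions. The set $E$ is a Poisson set of intensity $\theta=-\log(1-p)\in[p,2p]$.

\subsection{Main result}\label{subsec:result}
We write $f\asymp g$ if $f/g$ lies between two positive constants.

\begin{theorem}\label{thm:main}
Fix $\gamma_0\in(0,1)$. For all $n$, all $0<\lambda\le n/2$ and all $\alpha$ with $(1-\lambda/n)^n\le\alpha\le1-\gamma_0$,
\begin{align}
1+M_n^{(2)}(\lambda,\alpha)&\asymp\kappa\ell+\log^*N,\label{eq:two}\\
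1+M_n^{(r)}(\lambda,\alpha)&\asymp\ell+a_r(N)\qquad(r\ge3).\label{eq:more}
\end{align}
The constants depend only on $\gamma_0$. In particular, they do not depend on $r$.
\end{theorem}

The following special cases are obtained by substitution in \eqref{eq:parameters}.

\begin{corollary}\label{cor:cases}
Let $n\to\infty$.
\begin{enumerate}
\item[(a)] Let $\lambda$ be fixed, and let $\alpha=\alpha_n$ be feasible and bounded away from one. Then
\[
M_n^{(2)}(\lambda,\alpha)=\Theta\Bigl(\log n\,\frac{\log u}{\log\log u}\Bigr),
\qquad\text{where } u=e^e+\min\Bigl\{n,\frac{\log(1/\delta)}{\log n}\Bigr\}.
\]
This is $\Theta(\log n)$ if and only if $\delta\ge n^{-O(1)}$, and it is $\Theta(\log^2n/\log\log n)$ if $\delta=0$. For $r\ge3$, the cost is $\Theta(\log n)$.
\item[(b)] Let $\delta=0$ and $1\le\lambda\le n^{1-\varepsilon}$, with $\varepsilon>0$ fixed. Then
\[
M_n^{(2)}(\lambda,\alpha)=\Theta\Bigl(\frac{\log^2n}{\log(e+\lambda^{-1}\log n)}\Bigr).
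\]
For $r\ge3$, the cost is $\Theta(\log n)$.
\item[(c)] Let $\delta=0$, and let $p\le1/2$ and $r\ge2$ be fixed. Then $M_n^{(r)}(\lambda,\alpha)=\Theta(a_r(n))$.
\end{enumerate}
\end{corollary}

We first explain the factor $\kappa$ informally. Suppose that the first round has not nearly located an excellent element. A sufficiently reliable second round then costs $\ell$ times a power of $v$, so this event must have probability $e^{-\Omega(w)}$. To achieve that, the first round has to examine a region containing about $\min\{\lambda,w\}$ excellent elements on average. With probability $e^{-\Theta(w)}$, the number actually present is of order $\kappa$. Coping with that many takes about $\kappa\ell$ tests. The difficult point is that this remains true when only one of them is wanted.

In the proofs, $C$ denotes a sufficiently large absolute constant, which may change from line to line. The hypotheses of the theorem give $\lambda\ge1-(1-p)^n\ge\gamma_0$. Hence $\kappa$ is bounded below by a positive constant depending on $\gamma_0$.

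\subsection{Constructions attaining the upper bounds}\label{subsec:upper}
Given tests inside a set $B$, call an element of $B$ \emph{compatible} if it belongs to no negative test. Every excellent element of $B$ is compatible. We use two standard facts. The second is the disjunct family employed by \citet{NaganandaKim2026}.

\begin{lemma}\label{lem:design}
Let $B$ be a nonempty finite set and let $k\ge1$ be an integer.
\begin{enumerate}
\item[(i)] Let the excellent set $D\subseteq B$ have any distribution. For every $m$ there are $m$ tests whose compatible set $\widehat D$ satisfies
$\EE\bigl[|\widehat D\setminus D|\,\one\{|D|\le k\}\bigr]\le|B|e^{-m/(e(k+1))}$.
\item[(ii)] There are $O(k^2\log(2|B|))$ tests for which $\widehat D=D$ whenever $|D|\le k$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put each element in each test independently with probability $1/(k+1)$. If $|D|\le k$ and $i\notin D$, a given test contains $i$ and avoids $D$ with probability at least $1/(e(k+1))$. Averaging gives (i). A union bound over at most $(|B|+1)^{k+1}$ pairs $(i,D)$ gives (ii).
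\end{proof}

\paragraph{The locating tests.}
Fix $r\ge2$ and let $n'=\min\{n,\lceil(s+1)/p\rceil\}$, with $n'=n$ if $\delta=0$. Then
\begin{equation}\label{eq:truncate}
\PP(E\ne\varnothing,\ E\cap[n']=\varnothing)\le\delta/e,\qquad a_r(pn')\le a_r(N+2)\le a_r(N)+2.
\end{equation}
Let $b=\lfloor\log_2(1/p)\rfloor$, so that $b\asymp\ell$ and $1/2<p2^b\le1$. Let $x_0=\lceil\ell\rceil$ and $x_j=F_{r-1}(x_{j-1})$. Divide $[n']$ into the \emph{blocks} and \emph{segments}
\[
B_i=[n']\cap\bigl((i-1)2^b,\,i2^b\bigr]\quad(1\le i\le20x_0),\qquad
S_j=[n']\cap\bigl(20x_{j-1}2^b,\,20x_j2^b\bigr]\quad(j\ge1),
\]
discarding empty ones. Rapidly growing thresholds of this kind are familiar from unbounded search \citep{BentleyYao1976}. Since $x_j\ge F_r(j)$, there are at most $a_r(pn')$ segments. Moreover,
\begin{equation}\label{eq:reach}
\begin{aligned}
\PP(\text{no excellent element precedes }B_i)&\le e^{-(i-1)/2},\\
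\PP(\text{no excellent element precedes }S_j)&\le e^{-10x_{j-1}}.
\end{aligned}
\end{equation}

Label the elements of each block with distinct words in $\{0,1\}^b$, and put $b_i=\lfloor b/i^2\rfloor$. The \emph{locating tests} are all blocks, all segments and, for each of the first $b_i$ coordinates, the two parts into which that coordinate splits $B_i$. Their number is $O(\ell)+a_r(pn')$.

Estimating the number of excellent elements before searching is a known device; see \citet{DamaschkeMuhammad2012}. The next lemma shows that the locating tests give an upper estimate at any confidence level.

\begin{lemma}\label{lem:count}
For every finite $\sigma\ge\ell$ there are positive integers $L_i$, each determined by the responses to the locating tests inside $B_i$, such that
\[
\PP\bigl(|E\cap B_i|>L_i\text{ for some }i\bigr)\le e^{-\sigma}/4,\qquad \EE L_i^4\le Ci^8(\sigma/\ell)^4 .
\]
\end{lemma}

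\begin{proof}
Let $c_i$ be the number of tested coordinates of $B_i$ for which at least one of the two parts is negative. The labels of $E\cap B_i$ lie in a subcube of codimension $c_i$. A fixed subcube of codimension $c$ contains at least $L$ excellent elements with probability at most $2^{-cL}/L!\le2\cdot2^{-(1+c)L}$. Put $L_i=\lceil C\sigma/(1+c_i)\rceil$. A union bound over all subcubes of all blocks bounds the probability in the statement by $20x_0\cdot3^b\cdot2\cdot2^{-C\sigma}\le e^{-\sigma}/4$.

Since $c_i\le b=O(\sigma)$, we have $L_i=O(\sigma/(1+c_i))$. Completing a short block with fictitious elements can only decrease $c_i$, so assume $|B_i|=2^b$. The number $K$ of points in $B_i$ is Poisson with mean at most $2$. Given $K$, their labels are independent and uniform. Thus $c_i$ is binomial with $b_i$ trials and success probability $\pi\ge2^{-K}$, and
\[
\EE\bigl[(1+c_i)^{-4}\mid K\bigr]\le\EE\Bigl[\frac{24}{(c_i+1)\cdots(c_i+4)}\Bigm|K\Bigr]\le\frac{24}{(b_i+1)^4\pi^4}\le24\,\frac{i^8}{b^4}\,16^K .
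\]
Finally, $\EE16^K\le e^{30}$.
\end{proof}

\paragraph{A reliable second round.}
Let $r=2$. We define a second round, called the \emph{fallback}, that uses only the responses to the locating tests. It works inside the first positive block or segment, and does nothing if there is none.

If $s/\ell\ge1/p$, the fallback tests the elements of that set individually. In this case $v\ge1/p$, so it uses at most $v$ tests in a block and at most $20vx_j$ tests in $S_j$.

If $s/\ell<1/p$, put $\sigma=v\ell\ge s$. In $B_i$, the fallback applies Lemma~\ref{lem:design}(ii) with $k=L_i$, using $O(L_i^2\ell)$ tests. In $S_j$, it applies the same lemma with $k=k_j=\lceil150vx_j\rceil$. Since $\ell\le x_j$, this takes $O(v^2x_j^3)$ tests. Since $p|S_j|\le20x_j$ and $x_j\ge j$,
\[
\sum_j\PP(|E\cap S_j|>k_j)\le\sum_j(20ex_j/k_j)^{k_j}\le\sum_{j\ge1}e^{-\sigma-149j}\le\delta/4 .
\]

In both cases, the probability that $E\ne\varnothing$ and the fallback fails is at most $\delta/e+\delta/4+\delta/4\le\delta$. Let $X$ be the number of tests that it would use. By \eqref{eq:reach}, Lemma~\ref{lem:count}, the independence of different blocks and the relation $x_j=2^{x_{j-1}}$,
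\begin{equation}\label{eq:moment}
\EE X^2\le Cv^4\ell^2\sum_ie^{-(i-1)/2}i^8+Cv^4\sum_je^{-10x_{j-1}}2^{6x_{j-1}}=O(v^4\ell^2).
\end{equation}

\paragraph{The two-round procedure.}
We add first-round tests that make the fallback rarely necessary. Let $n_0=\min\{n,\lceil4w/p\rceil\}$ and $k=\lceil C\kappa\rceil$. The mean of $|E\cap[n_0]|$ is $\mu=pn_0\le\min\{\lambda,5w\}$. With $x=w/\lambda$ and $C$ large,
\[
\frac k{e\mu}\ge\frac{C\max\{x,1/5\}}{e\log(e+x)}\ge\sqrt{e+x},
\qquad\text{so}\qquad
\PP(|E\cap[n_0]|>k)\le\Bigl(\frac{e\mu}k\Bigr)^k\le e^{-Cw/2}\le v^{-4}.
\]
Also $\PP(E\ne\varnothing,\ E\cap[n_0]=\varnothing)\le v^{-4}$. Apply Lemma~\ref{lem:design}(i) to $[n_0]$ with $\lceil e(k+1)(\log n_0+4w)\rceil=O(k\ell)$ tests. The probability that $|E\cap[n_0]|\le k$ but $\widehat D\ne E\cap[n_0]$ is at most $v^{-4}$.

The first round consists of these tests, the locating tests, $[n_0]$ and $[n]$. If $[n]$ is negative, the procedure stops. If $[n_0]$ is positive and $|\widehat D|\le k$, it tests the elements of $\widehat D$ individually and is certain to succeed. Otherwise it uses the fallback. The procedure is therefore admissible.

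The fallback is used with probability at most $3v^{-4}$. By \eqref{eq:moment} and the Cauchy--Schwarz inequality, it contributes $O(\ell)$ expected tests. Hence, for all feasible parameters with $p\le1/2$,
\begin{equation}\label{eq:uppertwo}
M_n^{(2)}(\lambda,\alpha)\le C(1+\kappa)\ell+\log^*N .
\end{equation}
This proves the upper bound in \eqref{eq:two}.

\paragraph{Three or more rounds.}
Fix $p$, and let $V_r(n)$ be the least expected cost of an error-free $r$-round procedure on $n$ elements. By \eqref{eq:uppertwo} and $\kappa\le3\ell$, we have $V_2(n)\le C_2(\ell^2+a_2(pn))$ for all $n$, with $C_2$ absolute. We prove by induction that
\begin{equation}\label{eq:V}
V_r(n)\le C_r\bigl(\ell+a_r(pn)\bigr)\qquad(r\ge3),
\end{equation}
with bounded constants $C_r$. The first round consists of the locating tests with $n'=n$.

Suppose that the first positive set is $B_i$. Take $L_i$ from Lemma~\ref{lem:count} with $\sigma=\ell$. In the second round, apply Lemma~\ref{lem:design}(i) to the conditional law of $E\cap B_i$, with $k=L_i$ and $\lceil e(L_i+1)\ell\rceil$ tests. In the third round, test the compatible elements individually. By \eqref{eq:reach} and Lemma~\ref{lem:count}, the second round contributes $O(\ell)$ expected tests, summed over $i$. In the third round, excellent elements contribute at most $\sum_ie^{-(i-1)/2}$. Other elements contribute at most $2^be^{-\ell}\le1$ on the event that $|E\cap B_i|\le L_i$, and at most $2^be^{-\sigma}\le1$ on its complement.

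If the first positive set is $S_j$, run an optimal error-free $(r-1)$-round procedure on $S_j$. By \eqref{eq:F}, $p|S_j|\le20F_{r-1}(x_{j-1})\le F_{r-1}(x_{j-1}+5)$. Using independence, \eqref{eq:reach} and $\ell\le x_{j-1}$, we see that the segments contribute at most
\[
\sum_je^{-10x_{j-1}}V_{r-1}(|S_j|)\le C_{r-1}\sum_{x\ge1}e^{-10x}(x^2+x+5)\le C_{r-1}/100 .
\]
Thus \eqref{eq:V} holds with $C_r=C+C_{r-1}/50$, which is a bounded sequence. For general $\delta$, apply the error-free procedure to $[n']$ and use \eqref{eq:truncate}. This proves the upper bound in \eqref{eq:more}.

\subsection{No admissible two-round procedure can avoid the factor $\kappa$}\label{subsec:lowertwo}
We begin with the counting argument of \citet{NaganandaKim2026}, which applies to any number of rounds. Let an admissible procedure have expected cost $M$, and put $t=\frac12\log_2(1/p)$. At most $2^t$ different elements can be output after at most $t$ tests. Markov's inequality gives $\gamma_0\le2^tp+M/t=\sqrt p+M/t$. Hence either $M\ge\gamma_0t/2$ or $\ell\le2\log(2/\gamma_0)$. In both cases,
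\begin{equation}\label{eq:counting}
1+M\ge c(\gamma_0)\,\ell
\end{equation}
for some $c(\gamma_0)>0$.

To gain the factor $\kappa$, we first show that a cheap second round forces the first round to produce a short list that meets $E$. We then show that such lists require many tests. For the first-round tests $A_1,\dots,A_m$, let $Y(G)\in\{0,1\}^m$ be the response vector when the excellent set is $G$.

\begin{lemma}\label{lem:list}
Let $\ell\ge14$, and let $T$ be an integer with $\ell\le T\le p^{-1/6}$ and $35T^2/\ell<s$. Suppose that an admissible two-round procedure uses at most $T$ tests in total when its first-round response is $y$. Then there is a set $\cL(y)$ of at most $p^{-1/2}$ elements such that
\[
\PP\bigl(Y(E)=y,\ E\ne\varnothing,\ E\cap\cL(y)=\varnothing\bigr)\le e^{-T}.
\]
\end{lemma}

The proof uses a pigeonhole argument of the kind known from single-user tracing \citep{CsurosRuszinko2005}, applied to random sets in place of single elements.

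\begin{proof}
The \emph{transcript} of a set $G$ is the sequence of all responses when the excellent set is $G$. It determines the output $\out(G)$. Call $G$ \emph{ambiguous} if $G\setminus\{\out(G)\}$ is nonempty and has the same transcript as $G$.

Ambiguous sets that do not contain their output have total probability at most $\delta$, by \eqref{eq:admissible}. On the other ambiguous sets, deleting the output is an injective map into the nonempty sets on which the procedure fails. This map does not decrease probability, because $p\le1/2$. So $E$ is ambiguous with probability at most $2\delta$.

Let $G$ be ambiguous with $Y(G)=y$. Choose a nonempty $W\subseteq G\setminus\{\out(G)\}$ with $|W|\le T$ that meets every positive test. Every set between $W$ and $G$ is ambiguous. Now keep each point of a configuration of intensity $j\theta$ with probability $1/j$. The result has intensity $\theta$, and if the original support was $G$, the new support contains $W$ with probability at least $j^{-T}$. Hence, for every integer $j\ge1$,
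\begin{equation}\label{eq:ambiguous}
\PP_{j\theta}\{G: G\text{ is ambiguous and }Y(G)=y\}\le2j^T\delta .
\end{equation}

Suppose that no set $\cL(y)$ as in the statement exists. Let $R=\lfloor p^{-1/3}\rfloor$, and generate $E_1,W_1,\dots,E_R,W_R$ in turn. Draw $E_a$ from the law of $E$ conditioned on
\[
Y(E)=y,\qquad E\ne\varnothing,\qquad E\cap(W_1\cup\dots\cup W_{a-1})=\varnothing,
\]
and let $W_a\subseteq E_a$ be a nonempty set of at most $T$ elements with the same transcript as $E_a$. Since $RT\le p^{-1/2}$, each conditioning event has probability greater than $e^{-T}$. For a fixed $S\subseteq[R]$, the joint law of $(E_a)_{a\in S}$ is therefore at most $e^{T|S|}$ times the law of $|S|$ independent copies of $E$.

All the $E_a$, and all their unions, have first-round response $y$ and so face the same tests. Let $d=\lceil6T/\ell\rceil\le7T/\ell$. Then $R/d\ge(\ell/14)p^{-1/6}\ge e^{\ell/6}$, so $\binom Rd\ge(R/d)^d\ge e^T>2^T$. Two different $d$-subsets of $[R]$ thus have the same sum of transcripts modulo $2$. Their symmetric difference $S$ satisfies $2\le|S|\le2d$, and every test meets an even number of the disjoint sets $W_a$, $a\in S$. Put $G=\bigcup_{a\in S}E_a$. Then $|G|\ge2$, and every test that meets $G$ contains at least two of its elements. So $G$ is ambiguous.

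Such an $S$ always exists. A union bound over $S$ and \eqref{eq:ambiguous} give
\[
1\le\sum_{j=2}^{2d}(Re^T)^j\,2j^T\delta\le4d\,(Re^T)^{2d}(2d)^T\delta\le e^{5dT}\delta\le e^{35T^2/\ell}\delta<1,
\]
which is a contradiction.
\end{proof}

The next lemma is the central step. Independent random sets are added one at a time, and after each addition a list is computed from the current responses alone. The lemma bounds the probability that every list meets the set just added. Recording the time at which each test turns positive would give a bound with $m\log(k+2)$ in place of $5m$, which is too weak for Theorem~\ref{thm:main}. We avoid the logarithm by revealing these times for only a few tests. This conditioning is in the spirit of the pinning arguments of \citet{Montanari2008} and \citet{RaghavendraTan2012}.

\begin{lemma}\label{lem:entropy}
Let $D_0,\dots,D_k$ be independent random subsets of $[n]$, and let $Y_t=Y(D_0\cup\dots\cup D_t)$. For $1\le t\le k$ and $y\in\{0,1\}^m$, let $\cK_t(y)$ be a set with $\PP(D_t\cap\cK_t(y)\ne\varnothing)\le\beta$. If the event
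\[
\cA=\{D_t\cap\cK_t(Y_t)\ne\varnothing\text{ for all }1\le t\le k\}
\]
has probability $e^{-\Delta}>0$, then
\[
k\log(1/\beta)\le5m+\bigl(1+\log(k+2)\bigr)\Delta .
\]
\end{lemma}

\begin{proof}
Let $\mu_t$ be the original law of $D_t$. In this proof, all probabilities, expectations, entropies $H$ and mutual informations $I$ refer to the law conditioned on $\cA$. Put $h_t=\EE[-\log\mu_t(D_t)]\ge H(D_t)$. Then
\begin{equation}\label{eq:Delta}
\Delta=\sum_{t=0}^kh_t-H(D_0,\dots,D_k)\ge\sum_{t=1}^kI(D_t;D_0,\dots,D_{t-1}).
\end{equation}
For $t\ge1$, the law of $D_t$ given $Y_t=y$ is supported on a family of $\mu_t$-measure at most $\beta$. Its relative entropy with respect to $\mu_t$ is thus at least $\log(1/\beta)$. Averaging over $y$ gives
\begin{equation}\label{eq:gain}
h_t-H(D_t\mid Y_t)\ge\log(1/\beta).
\end{equation}

\emph{Choice of the revealed tests.} Let $\tau_j$ be the first $t$ for which $D_t$ meets $A_j$, with $\tau_j=k+1$ if there is none. For $J\subseteq[m]$, the vector $Z_t(J)=(\min\{\tau_j,t\})_{j\in J}$ is a function of $D_0,\dots,D_{t-1}$. By \eqref{eq:Delta},
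\[
\Phi(J)=\sum_{t=1}^kI(D_t;Z_t(J))\le\Delta .
\]
Fix a set $J$ that maximizes $\Phi(J)-|J|$, and write $Z_t=Z_t(J)$ and $Z=(\tau_j)_{j\in J}$. Comparing $J$ with $\varnothing$ gives $|J|\le\Delta$, and hence $H(Z)\le\Delta\log(k+2)$. Comparing $J$ with $J\cup\{j\}$ gives
\begin{equation}\label{eq:pinned}
\sum_{t=1}^kI\bigl(D_t;\min\{\tau_j,t\}\mid Z_t\bigr)\le1\qquad\text{for every }j\in[m].
\end{equation}

\emph{The cost of updating one response.} Fix $j$, and let $Y_{t,j}$ be the $j$th coordinate of $Y_t$. We claim that
\begin{equation}\label{eq:update}
\sum_{t=1}^kH(Y_{t-1,j}\mid Y_t,D_t,Z_t)\le2+\log4 .
\end{equation}
Put $q_t=\PP(\tau_j\ge t\mid Z_t)$ and $\xi_t=\PP(\tau_j\ge t\mid D_t,Z_t)$. If $D_t$ avoids $A_j$, then $Y_{t-1,j}=Y_{t,j}$. Also, $Y_{t-1,j}=0$ exactly when $\tau_j\ge t$. So the $t$th term of \eqref{eq:update} is at most $\EE[\one\{D_t\cap A_j\ne\varnothing\}H_{\mathrm b}(\xi_t)]$, where $H_{\mathrm b}$ is the binary entropy.

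Let $\kl$ denote binary relative entropy. For $0\le\xi\le1$ and $0<q\le1$,
\begin{equation}\label{eq:binary}
H_{\mathrm b}(\xi)\le\xi\log(4/q)+\kl(\xi\,\|\,q).
\end{equation}
Indeed, $H_{\mathrm b}(\xi)\le\xi\log(e/\xi)$ and $\kl(\xi\,\|\,q)\ge\xi\log(\xi/q)-\xi+q$, so for $\xi>0$ the inequality reduces to $\log z\le z-1$ at $z=q/(2\xi)$. The case $\xi=0$ is trivial. When $q_t=0$, we have $\xi_t=0$ almost surely, and there is no contribution.

The event $\{\tau_j=t\}$ is the intersection of $\{\tau_j\ge t\}$ and $\{D_t\cap A_j\ne\varnothing\}$. By \eqref{eq:binary}, the left side of \eqref{eq:update} is therefore at most
\[
\sum_{t=1}^k\EE\bigl[\one\{\tau_j=t\}\log(4/q_t)\bigr]+\sum_{t=1}^kI\bigl(D_t;\one\{\tau_j\ge t\}\mid Z_t\bigr).
\]
The second sum is at most $1$ by \eqref{eq:pinned}. For the first, fix $x\in(0,1)$ and let $\nu$ be the first $t\in[k]$ with $q_t\le x$, if there is one. The event $\{\nu=t\}$ is determined by $Z_t$, because $Z_t$ determines $Z_1,\dots,Z_{t-1}$. Consequently,
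\[
\PP(1\le\tau_j\le k,\ q_{\tau_j}\le x)\le\sum_{t=1}^k\PP(\nu=t,\ \tau_j\ge t)=\sum_{t=1}^k\EE[\one\{\nu=t\}q_t]\le x .
\]
Integrating this tail bound shows that the first sum is at most $\log4+1$. This proves \eqref{eq:update}.

\emph{Conclusion.} Apply the chain rule in the order $Z,Y_k,D_k,Y_{k-1},D_{k-1},\dots,Y_0,D_0$. Dropping some conditioning and summing \eqref{eq:update} over $j$, we obtain
\[
H(D_0,\dots,D_k)\le\Delta\log(k+2)+m\log2+\sum_{t=1}^kH(D_t\mid Y_t)+m(2+\log4)+h_0 .
\]
Now use \eqref{eq:gain}, the identity in \eqref{eq:Delta}, and $2+\log8<5$.
\end{proof}

\begin{proposition}\label{prop:lists}
Let $k\ge1$ be an integer with $k\lambda\ge1$ and $\ell\ge80k$. Suppose that $m$ tests and lists $\cL(y)$ of size at most $p^{-1/2}$ satisfy
\[
\eta:=\PP\bigl(E\ne\varnothing,\ E\cap\cL(Y(E))=\varnothing\bigr)\le(e+k/\lambda)^{-660k}.
\]
Then $m\ge k\ell/20$.
\end{proposition}

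\begin{proof}
Say that $\cL$ \emph{misses} $G$ if $G\cap\cL(Y(G))=\varnothing$. The empty set is always missed.

\emph{Step 1: raising the intensity.} Let $\vartheta=\max\{\theta,20k/n\}$. Since $k\lambda\ge1$, we have $\vartheta\le20k^2p$. We claim that
\begin{equation}\label{eq:miss}
\PP_\vartheta(\cL\text{ misses})\le3e^{-20k}\le e^{-18k}.
\end{equation}
The empty set has probability at most $e^{-20k}$, and $\eta\le e^{-20k}$. This settles the case $\vartheta=\theta$. Otherwise, the total number $K$ of points is Poisson with mean $20k$, and it exceeds $160k$ with probability at most $(e/8)^{160k}\le e^{-20k}$. The likelihood ratio with respect to intensity $\theta$ is at most $(\vartheta/\theta)^K$, where $\vartheta/\theta\le20k/\lambda\le(e+k/\lambda)^4$. So the missed configurations with $1\le K\le160k$ have probability at most $(e+k/\lambda)^{640k}\eta\le e^{-20k}$. This proves \eqref{eq:miss}.

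\emph{Step 2: lowering the intensity.} Let $\vartheta/2\le\vartheta'\le\vartheta$. We construct lists $\cL'(y)$ for the same tests such that
\begin{equation}\label{eq:lowered}
|\cL'(y)|\le e^{12k}p^{-1/2},\qquad\PP_{\vartheta'}(\cL'\text{ misses})\le e^{-7k}.
\end{equation}
Let $V,U,U'$ be independent Poisson sets of intensities $2\vartheta'-\vartheta$, $\vartheta-\vartheta'$ and $\vartheta-\vartheta'$. Put $\varepsilon=e^{-9k}$ and
\[
\cB=\bigl\{G:\PP\bigl(G\cap\cL(Y(G\cup U))\ne\varnothing\bigr)\le\varepsilon\bigr\},\qquad\pi=\PP_{\vartheta'}(\cB).
\]
The sets $V\cup U$ and $V\cup U'$ have intensity $\vartheta'$, and given $V$ they are independent with the same law. By Jensen's inequality, both lie in $\cB$ with probability at least $\pi^2$. Their union has intensity $\vartheta$. Either it is missed, or its list meets one of the two sets. By \eqref{eq:miss} and the definition of $\cB$, we get $\pi^2\le\varepsilon^2+2\pi\varepsilon$. Hence $\pi\le3\varepsilon$.

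Take $\lceil9k/\varepsilon\rceil\le e^{12k}$ independent copies $U_a$ of $U$, and define $\cL'(y)=\bigcup_a\cL(y\vee Y(U_a))$, where $\vee$ is the coordinatewise maximum. A fixed set outside $\cB$ is missed with probability at most $(1-\varepsilon)^{9k/\varepsilon}\le\varepsilon$. For some choice of the copies, the probability of a miss under $\PP_{\vartheta'}$ is thus at most $4\varepsilon\le e^{-7k}$. This proves \eqref{eq:lowered}.

\emph{Step 3: removing listed points.} This step adapts the random deletions of \citet{Kapralov2017}. Let $P_0$ be a configuration of intensity $\vartheta$. At each step $t=1,\dots,k$, mark each point independently with probability $\rho=1-e^{-1/(2k)}\ge1/(3k)$. Let $P_t$ consist of the points that receive no mark in steps $1,\dots,t$. Its intensity is $\vartheta e^{-t/(2k)}\ge\vartheta/2$. Let $\cL_t$ be the lists given by Step 2 for that intensity. We apply $Y$ to a configuration through its support. Let $\cA$ be the event that, for each $t\in[k]$, some point of $P_{t-1}\setminus P_t$ lies in $\cL_{t-1}(Y(P_{t-1}))$. We claim that
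\begin{equation}\label{eq:A}
\PP(\cA)\ge(6k)^{-k}.
\end{equation}

Define a second process from the same marks, starting at $Q_0=P_0$. If $\cL_{t-1}$ misses $Q_{t-1}$, the process stops at time $t-1$. Otherwise, select by a fixed rule a point $z_t$ of $Q_{t-1}$ lying in $\cL_{t-1}(Y(Q_{t-1}))$. Obtain $Q_t$ from $Q_{t-1}$ by deleting $z_t$ and all other points marked at step $t$. The process never inspects the marks of $z_t$ at steps $t,t+1,\dots$. Given its history, these marks are still independent, each with probability $\rho$.

We have $P_t=Q_t$ exactly when each $z_a$ with $a\le t$ is marked at one of the steps $a,\dots,t$. Given the history up to $Q_t$, this has probability
\[
\prod_{a=1}^t\bigl(1-e^{-a/(2k)}\bigr)\ge\exp\Bigl(2k\int_0^\infty\log(1-e^{-x})\,dx\Bigr)=e^{-\pi^2k/3}\ge e^{-4k},
\]
where $\pi$ now has its usual meaning. If the process stops at time $t$ and $P_t=Q_t$, then $\cL_t$ misses $P_t$. By \eqref{eq:lowered}, the process stops at time $t$ with probability at most $e^{4k}e^{-7k}$. It therefore selects all of $z_1,\dots,z_k$ with probability at least $1-ke^{-3k}\ge1/2$. Given this, with probability $\rho^k$ every $z_t$ is marked at step $t$. The two processes then coincide, and $\cA$ occurs. This proves \eqref{eq:A}.

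\emph{Step 4: applying Lemma~\ref{lem:entropy}.} Let $D_0$ be the support of $P_k$. For $t\in[k]$, let $D_{k+1-t}$ be the support of $P_{t-1}\setminus P_t$, and put $\cK_{k+1-t}=\cL_{t-1}$. These supports are independent Poisson sets of intensity at most $\vartheta$, and $\cA$ is the event in the lemma. Since $\vartheta e^{12k}p^{-1/2}\le20k^2e^{12k}p^{1/2}\le e^{15k}p^{1/2}$, we may take $\beta=e^{15k}p^{1/2}$. We obtain
\[
k(\ell/2-15k)\le5m+\bigl(1+\log(k+2)\bigr)k\log(6k)\le5m+5k^2 .
\]
As $\ell\ge80k$, this gives $5m\ge k\ell/4$.
\end{proof}

We can now prove that an admissible two-round procedure of expected cost $M$ satisfies
\begin{equation}\label{eq:lowertwo}
1+M\ge c'(\gamma_0)\,\kappa\ell
\end{equation}
for some $c'(\gamma_0)>0$. By \eqref{eq:counting}, we may assume that $\kappa$ exceeds a large constant depending on $\gamma_0$. Then $w\ge\kappa$ and $\ell\ge w/3$ are also large. We may further assume $M\le w\ell$, and hence $m\le w\ell$.

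Put $T=\lfloor\ell e^{w/12}\rfloor$. Since $e^w\le2/p$ and $s\ge\ell(e^w-e)$, the hypotheses of Lemma~\ref{lem:list} hold. Use its lists for the responses $y$ that lead to at most $T$ tests, and empty lists for the others. By Markov's inequality,
\[
\eta\le M/T+2^me^{-T}\le2we^{-w/12}+e^{w\ell-T}\le e^{-w/13}.
\]
Let $k=\lfloor\kappa/10^4\rfloor$. Then $k\lambda\ge k\gamma_0\ge1$, $\ell\ge80k$, and
\[
660k\log(e+k/\lambda)\le0.066\,\kappa\log(e+w/\lambda)<w/13 .
\]
Proposition~\ref{prop:lists} gives $M\ge m\ge k\ell/20$, which proves \eqref{eq:lowertwo}.

\subsection{No admissible $r$-round procedure can avoid the term $a_r(N)$}\label{subsec:lowerr}
Let $r\ge2$, and consider an admissible $r$-round procedure whose expected cost is at most an integer $M\ge1$. We use an adversary that answers small tests negatively, as do \citet{Katona2011} and \citet{GerbnerVizer2016}. Here it must also keep the probability of its answers large enough to matter. For integers $x\ge1$, define
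\[
\phi(x)=\lfloor Mp^{-x}\rfloor,\qquad g_0(x)=x+1,\qquad g_{j+1}(x)=g_j^{\circ(\phi(x)+1)}\bigl(x+\phi(x)\bigr).
\]
Each $g_j$ is increasing and satisfies $g_j(x)>x$. Put $\Gamma=g_{r-1}^{\circ(M+1)}(M+1)$. We claim that
\begin{equation}\label{eq:Gamma}
\min\{n,s/\ell\}\le\Gamma .
\end{equation}

Suppose that $n>\Gamma$. The adversary maintains a set $Z$ of elements declared non-excellent and a counter $x$. Initially $Z=\varnothing$ and $x=1$. It answers a round of $m'$ tests, after which $j$ rounds remain, as follows. First it adds $m'$ to $x$. As long as some unanswered test $A$ satisfies $|A\setminus Z|+x\le g_j(x)$, it answers $A$ negatively, adds the elements of $A$ to $Z$, and replaces $x$ by $g_j(x)$. It answers the remaining tests positively.

At each step, $|Z|$ grows by no more than $x$ does. So $|A\setminus Z|+x$ never decreases, for any fixed set $A$. Also, $x$ is at least $1+|Z|$ plus the number of tests so far. We show by induction that, at the end of a round after which $j$ rounds remain,
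\begin{equation}\label{eq:invariant}
g_j(x)\le\Gamma,\qquad\text{and}\qquad|A\setminus Z|+x>g_j(x)\quad\text{for $A=[n]$ and every positive test $A$.}
\end{equation}
Whenever \eqref{eq:invariant} holds, each of these sets has at least two elements outside $Z$. Choose one in each, and require the chosen elements to be excellent and those of $Z$ not to be. This event has probability at least $p^x$ and produces all the answers given so far. The next round therefore has at most $\phi(x)$ tests.

For the induction, let a round start with counter $x$ and end with counter $x'$. Then $g_j(x')\le g_j^{\circ(m'+1)}(x+m')$. In the first round $m'\le M$, so this is at most $\Gamma<n$. In a later round $m'\le\phi(x)$, so it is at most $g_{j+1}(x)$. In both cases the first part of \eqref{eq:invariant} follows, as does the second part for $[n]$ and the earlier positive tests. For the new positive tests, it holds by the stopping rule.

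After the last round, $x+1=g_0(x)\le\Gamma$. Add the output to $Z$. Every positive test, and $[n]$, still has an element outside $Z$. Thus, with probability at least $p^{x+1}\ge p^\Gamma$, the set $E$ is nonempty and the procedure fails. By \eqref{eq:admissible}, $s\le\Gamma\ell$. This proves \eqref{eq:Gamma}.

It remains to bound $\Gamma$. Let $x_*=\lceil C(M+\ell)\rceil$. For $x\ge x_*$, we have $\phi(x)\le xe^{x^2}$, and hence $4\phi(x)+x+3\le2^{2^x}$. We claim that $g_j(x)\le F_j^{\circ3}(x)$ for all $j\ge1$ and $x\ge x_*$. This holds for $g_1(x)=x+2\phi(x)+1$. By induction and \eqref{eq:F},
\[
g_{j+1}(x)\le F_j^{\circ(3\phi(x)+3)}\bigl(x+\phi(x)\bigr)\le F_{j+1}\bigl(4\phi(x)+x+3\bigr)\le F_{j+1}^{\circ3}(x).
\]
It follows that $\Gamma\le F_{r-1}^{\circ(3M+3)}(x_*)\le F_r(3M+3+x_*)$. By \eqref{eq:Gamma} and \eqref{eq:F},
\[
N\le\max\{1,\ell\}\,\Gamma\le2^{x_*}\Gamma\le F_r(3M+3+2x_*).
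\]
Therefore $a_r(N)\le C(M+\ell)$. Together with \eqref{eq:counting} and \eqref{eq:lowertwo}, this gives both lower bounds and completes the proof of Theorem~\ref{thm:main}.\qed

\subsection{Discussion}\label{subsec:discussion}
For fixed $\lambda$ and $\alpha$ bounded away from one, the feasible region of the two-round problem has three parts.
\begin{enumerate}
\item[(a)] \emph{Polynomial slack.} If $\delta\ge n^{-O(1)}$, the cost is $\Theta(\log n)$. This includes the endpoint $\alpha=e^{-\lambda}$, which the theorem of \citet{NaganandaKim2026} does not cover, because there $\delta\sim\lambda^2e^{-\lambda}/(2n)$.
\item[(b)] \emph{Transition.} For smaller slack, the extra factor grows only with $\log\log(1/\delta)$. For example, $\delta=n^{-\log n}$ gives the cost $\Theta(\log n\,\log\log n/\log\log\log n)$.
\item[(c)] \emph{Saturation.} If $\delta\le\exp(-n^{\varepsilon})$ for a fixed $\varepsilon>0$, the cost already has its boundary order $\Theta(\log^2n/\log\log n)$.
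\end{enumerate}

In all three parts, finding one excellent element costs as much, up to a constant factor, as identifying all of $E$ in two rounds with error probability at most $\delta$. Full identification clearly satisfies \eqref{eq:admissible}. Conversely, for fixed $\lambda$ and large $n$, take $n'=n_0=n$ in Section~\ref{subsec:upper}. There are then at most $2\lambda+1$ blocks and no segments. If the fallback is applied to every positive block, the procedure identifies $E$ with error probability at most $\delta$. All cost estimates persist, with constants depending on $\lambda$. Corollary~\ref{cor:cases}(a) thus also extends the order of growth found by \citet{Knill1995} to positive error probabilities and unrestricted second rounds.

Randomization does not change Theorem~\ref{thm:main}. Suppose that a randomized procedure satisfies \eqref{eq:admissible} at expected cost $M$. By Markov's inequality, some value of its random seed gives cost at most $4M/\gamma_0$ and satisfies \eqref{eq:admissible} with $(1+\gamma_0/2)\delta$ in place of $\delta$. The theorem applies to this deterministic procedure with $\gamma_0/2$ in place of $\gamma_0$, and its right-hand sides change by at most a constant factor.

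\section{Numerical studies}\label{sec:numerical}
The term $\log^*N$ is at most $5$ for $N\le2^{65536}$. At ordinary population sizes, the two-round formula therefore differs from the three-round formula mainly through $\kappa$. Table~\ref{tab:kappa} gives values of this factor, computed from \eqref{eq:parameters}. They illustrate the formula and are not ratios of optimal test counts, since the theorem leaves constant factors undetermined.

\begin{table}[ht]
\centering
\begin{tabular}{|c|c|c|c|c|}
\hline
$\lambda$ & error requirement & $n=10^3$ & $n=10^6$ & $n=10^9$\\
\hline
1 & $\alpha=e^{-\lambda}$ & 0.98 & 0.96 & 0.95\\
1 & $\delta=n^{-\log n}$ & 1.41 & 1.64 & 1.78\\
1 & $\delta=0$ & 3.05 & 4.92 & 6.57\\
\hline
100 & $\delta=0$ & 2.52 & 8.91 & 15.24\\
\hline
\end{tabular}
\caption{The two-round factor $\kappa$ near the feasibility boundary.}
\label{tab:kappa}
\end{table}

The first and third rows have the same limiting value of $\alpha$, but only the first remains bounded. The limiting boundary $e^{-\lambda}$ and the exact boundary $(1-\lambda/n)^n$ thus have different costs. The last row reflects Corollary~\ref{cor:cases}(b): on the boundary, a population richer in excellent elements can be harder to search. The two-round cost rises from $\Theta(\log^2n/\log\log n)$ at $\lambda=1$ to $\Theta(\log^2n)$ at $\lambda=\log n$.

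\section{Conclusion and future directions}\label{sec:conclusion}
We determined the order of the optimal expected cost of statistical search in $r\ge2$ rounds, up to and including the feasibility boundary, for $p\le1/2$ and success probability bounded below. With two rounds, small slack forces the first round to prepare for rare populations, although only one excellent element is wanted. A third round removes this cost. What remains is $\log(1/p)$ and an inverse Ackermann term. The following questions are left open.
\begin{enumerate}
\item[(i)] \emph{The constant on the boundary.} For fixed $\lambda$ and $\delta=0$, finding one excellent element and finding all of them have the same order of cost. Do they have the same leading constant?
\item[(ii)] \emph{One round.} Proposition~\ref{prop:lists} gives lower bounds for non-adaptive procedures, but only for $k\le\ell/80$. A formula for all $\delta$ would have to describe the whole passage to individual testing.
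\item[(iii)] \emph{Unequal probabilities.} Lemma~\ref{lem:entropy} needs no symmetry between elements. It may help to determine the cost when each element has its own probability of being excellent.
\end{enumerate}

\end{document}
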